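# On the Exceptional Weights in the Optimality Conditions of Nonconvex Vector-Valued $n$-Set Functions

Claude

*Autonomous unpublished manuscript*

Let $F$ be an $\mathbb R^p$-valued $n$-set function on a finite atomless measure space $(X,\Gamma,\mu)$. Suppose that its partial derivatives have length between $\sigma>0$ and $M$ and are $L$-Lipschitz from the symmetric difference metric to $L_\infty$. No convexity is assumed. We prove that, for all unit weights $\lambda$ outside a set of normalized measure at most $65\sqrt p\,LMn\mu(X)/\sigma^2$, the first order condition for $\lambda\cdot F$ has exactly one solution, and this solution is the global minimizer. Similar bounds are proved for partitions and for positive weights, which give proper Pareto solutions. For $p\ge2$ the order $\sqrt p\,L$ is best possible, and with a weaker modulus of continuity an arbitrarily small perturbation of a vector measure can make every weight exceptional.

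## 1. Introduction

Optimization over measurable sets goes back to the Neyman–Pearson lemma. Morris [11] gave the subject a differential calculus, and Corley [5] extended it to functions of several sets. Vector-valued objectives were treated by Tanaka and Maruyama [13], by Chou, Hsia and Lee [4], and by Lin [9]. For a finite atomless measure space $(X,\Gamma,\mu)$ and a family $S\subset\Gamma^n$, Lin considers the problem

$$
\begin{aligned}&\text{minimize } F(A_1,\dots,A_n)\\&\text{subject to } (A_1,\dots,A_n)\in S,\quad G(A_1,\dots,A_n)\leqq0,\quad H(A_1,\dots,A_n)=0,\end{aligned}\tag{P}
$$

where $F$, $G$ and $H$ take values in $\mathbb R^p$, $\mathbb R^m$ and $\mathbb R^r$. The first order condition says that a solution is determined by the signs of the partial derivatives of a weighted sum of these functions. The sufficiency theorems of [9] require convexity, pseudoconvexity or quasiconvexity, and they start from a solution that is assumed to exist.

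For a vector measure none of these assumptions is needed. For every weight the first order condition has a solution, and every solution minimizes the weighted sum. We ask how much of this remains true for a function that is neither additive nor convex. At a given weight, an arbitrarily small smooth perturbation can destroy both existence and sufficiency. We show that one perturbation can do so only for a small set of weights.

Suppose that $S=\Gamma^n$ and that the partial derivatives of $F$ satisfy, almost everywhere,

$$
0<\sigma\le|\partial_iF(A)|\le M,\qquad |\partial_iF(A)-\partial_iF(B)|\le L\sum_{j=1}^n\mu(A_j\Delta B_j).\tag{1}
$$

Then for all unit vectors $\lambda$ outside a set of normalized surface measure at most

$$
65\sqrt p\;\frac{LM\,n\mu(X)}{\sigma^2},\tag{2}
$$

the function $\lambda\cdot F$ has exactly one stationary point. This point is the global minimizer, $\lambda\cdot F$ grows quadratically around it, and the thresholding iteration converges to it geometrically from every starting point (Corollary 3.4). The general result, Theorem 3.3, also covers partitions, positive weights, and variation of only some of the weights. Theorem 3.5 applies it to (P).

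The bound (2) is informative when $L$ is small, and it requires no regularity of the derivatives as functions on $X$. Theorem 3.10 shows, for $p\ge 2$, that neither the order $\sqrt p\,L$ nor the Lipschitz hypothesis can be improved. Theorem 3.7 shows that Liapunov's convexity theorem holds for $F$ when no weight is exceptional. For a single volume multiplier, Theorem 3.8 gives the best constant for existence.

The proof establishes a *margin condition*: the set on which the derivative at the optimum is within $t$ of the threshold has measure $O(t)$. This is a standard assumption in classification [10] and in bang-bang control [1], and its use to obtain quadratic growth is well known. Chambolle, Mazari-Fouquer and Privat [3] prove a nondegeneracy of this kind for three elliptic problems with large volume constraints. They deduce that the thresholding iteration of Céa, Gioan and Michel [2] converges to a local minimizer. Their problems do not in general satisfy (1). Domínguez Corella and Wachsmuth [6] obtain bang-bang minimizers after generic perturbations of the objective, chosen from an infinite-dimensional space.

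Here the problem is fixed and only finitely many weights vary. The difficulty is that the margin condition must hold at every scale, for a derivative that depends on the weight through an optimum not yet known to exist. We show that its failure at any one scale forces curvature of the value function, and we then bound the set of weights where such curvature occurs. We know of no earlier estimate of the type (2).

## 2. Preliminaries

Throughout, $(X,\Gamma,\mu)$ is a finite atomless measure space with $\mu(X)>0$, and sets that agree almost everywhere are identified. The norm $|\cdot|$ is Euclidean, and $t^\pm=\max(\pm t,0)$.

Let $n\ge2$, and let $S$ be the family of ordered measurable partitions $A=(A_1,\dots,A_n)$ of $X$, with empty parts allowed. Write $A(x)=i$ when $x\in A_i$. Then $S$ is complete for the metric

$$\rho(A,B)=\mu\{x:A(x)\ne B(x)\}.$$

The case of $\Gamma^n$ is included by Remark 2.2.

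**Definition 2.1.** A function $F:S\to\mathbb R^p$ is *differentiable* if for each $A\in S$ there are $f_A^1,\dots,f_A^n\in L_1(X;\mathbb R^p)$ such that, with $f_A^{ij}=f_A^j-f_A^i$,

$$F(B)=F(A)+\int_X f_A^{A(x)B(x)}(x)\,d\mu(x)+o(\rho(A,B))\qquad\text{as }B\to A.$$

It is *of class $L$* if, in addition, $|f_A^{ij}-f_B^{ij}|\le L\rho(A,B)$ a.e. for all $A,B,i,j$. It is *$\sigma$-nondegenerate*, where $\sigma>0$, if $|f_A^{ij}|\ge\sigma$ a.e. for all $A$ and all $i\ne j$.

For example,

$$F(A)=\sum_i\int_{A_i}c_i\,d\mu+\sum_{i,j}\iint_{A_i\times A_j}k_{ij}\,d\mu\,d\mu$$

is of class $L$ for arbitrary integrable $c_i$ and bounded measurable $k_{ij}$, with $L$ depending only on the bound for the $k_{ij}$.

**Remark 2.2.** A single set $A\in\Gamma$ is identified with the partition $(X\setminus A,A)$. Then $\rho(A,B)=\mu(A\Delta B)$, and $f_A^{12}$ is Morris's derivative. An arbitrary tuple in $\Gamma^n$, $n\ge1$, is a single subset of $X\times\{1,\dots,n\}$, a space of measure $n\mu(X)$. In this case

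$$\rho(A,B)=\sum_i\mu(A_i\Delta B_i),\qquad f_A^{12}(x,i)=\partial_iF(A)(x).$$

Thus Definition 2.1 reduces to the differentiability used in [9], and a differentiable $F$ satisfying (1) is $\sigma$-nondegenerate and of class $L$.

**Lemma 2.3.** *If $F$ is of class $L$, then*

$$\Big|F(B)-F(A)-\int_X f_A^{A(x)B(x)}(x)\,d\mu(x)\Big|\le\frac L2\rho(A,B)^2.\tag{3}$$

*All the functions $|f_A^{ij}|$ are dominated by one integrable function, and $F$ is bounded and uniformly continuous.*

*Proof.* Put $e=\rho(A,B)$. Choose increasing sets $E_t\subset\{x:A(x)\ne B(x)\}$ with $\mu(E_t)=t$ for $0\le t\le e$. Let $A^t$ agree with $B$ on $E_t$ and with $A$ elsewhere, and put

$$q(t)=F(A^t)-\int_{E_t}f_A^{A(x)B(x)}(x)\,d\mu(x).$$

Differentiability at $A^t$ gives $\limsup_{s\to t}|q(s)-q(t)|/|s-t|\le Lt$ for every $t$. Hence $|q(e)-q(0)|\le Le^2/2$, which is (3). For a fixed $C\in S$ we have $|f_A^{ij}|\le\max_{k,l}|f_C^{kl}|+L\mu(X)$. The remaining assertions follow from this and (3). ∎

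For a real-valued function $\Phi$ we write $\varphi$ in place of $f$.

**Definition 2.4.** The *gap* of $\Phi$ at $A$ is the function

$$g_A(x)=\min_{j\ne A(x)}\varphi_A^{A(x)j}(x).$$

We call $A$ *$\varepsilon$-stationary* if $g_A\ge-\varepsilon$ a.e., and *stationary* if this holds with $\varepsilon=0$.

Every local minimizer is stationary. Otherwise we could lower $\Phi$ by moving a small subset of some set $\{g_A\le-\delta\}$, $\delta>0$, to the parts that attain the gap. On $\Gamma^n$, stationarity of the Lagrangian is condition (12) of [9].

**Definition 2.5.** Let $K>0$. We call $\Phi$ *$K$-regular* if there exists $\Omega\in S$ such that

$$\mu\{g_\Omega\le t\}\le t/K\qquad\text{for all }t\ge0.\tag{4}$$

**Lemma 2.6.** *Let $\Phi$ be of class $K/2$, and let $\Omega$ satisfy* (4).

(a) *For every $A\in S$, $\Phi(A)\ge\Phi(\Omega)+\frac K4\rho(A,\Omega)^2$.*

(b) *If $A$ is $\varepsilon$-stationary, then $\rho(A,\Omega)\le2\varepsilon/K$. In particular, $\Omega$ is the only stationary point.*

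(c) *If $B$ is obtained from $A$ by thresholding, that is, if $B(x)$ minimizes $j\mapsto\varphi_A^j(x)$ a.e., then $\rho(B,\Omega)\le\frac12\rho(A,\Omega)$.*

*Proof.* By (4), $g_\Omega>0$ a.e. Let $E$ be the set where $A$ and $\Omega$ differ, and let $e=\mu(E)$. Then

$$\int_Eg_\Omega\,d\mu=\int_0^\infty\mu(E\cap\{g_\Omega>t\})\,dt\ge\int_0^\infty(e-t/K)^+dt=\frac{Ke^2}2.\tag{5}$$

Together with (3), this proves (a).

Now suppose that $\varphi_A^{B(x)}(x)\le\min_j\varphi_A^j(x)+\varepsilon$ a.e. At almost every $x$ with $B(x)\ne\Omega(x)$,

$$g_\Omega(x)\le\varphi_\Omega^{\Omega(x)B(x)}(x)\le\varepsilon+\tfrac K2\rho(A,\Omega).$$

By (4), $\rho(B,\Omega)\le\varepsilon/K+\frac12\rho(A,\Omega)$. Taking $B=A$ gives (b), and taking $\varepsilon=0$ gives (c). ∎

Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^p$, $p\ge1$. Put $c_p=\int|\omega_1|\,d\nu(\omega)$. Then

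$$\sqrt{2/(\pi p)}\le c_p\le1/\sqrt p.\tag{6}$$

The upper bound is the Cauchy–Schwarz inequality. For the lower bound, write $c_p=\mathbb E|\gamma_1|/\mathbb E|\gamma|$ with $\gamma$ a standard Gaussian vector.

For a continuous function $h$, define the spherical mean

$$\bar h(z,\tau)=\int h(z+\tau\omega)\,d\nu(\omega).$$

Let $\mathbb P$ be the probability measure on the open unit ball given by

$$\mathbb P(Z)=\int_0^1\nu\{\omega:t\omega\in Z\}\,2t\,dt.$$

For $p\ge2$, this is the law of a uniform point in a uniformly oriented two-dimensional unit disc centered at the origin.

The next lemma is a weak type maximal inequality. Its proof uses the comparison argument familiar from obstacle problems and balayage.

**Lemma 2.7.** *Let $h:\mathbb R^p\to\mathbb R$ be convex and let $\alpha>0$. Let $Z$ be the set of $z$ with $|z|<1$ such that*

$$\bar h(z,\tau)-h(z)>\alpha\tau^2/p\qquad\text{for some }\tau\in(0,1].$$

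*Then $Z$ is open, and $\mathbb P(Z)\le\dfrac p\alpha\big(\bar h(0,2)-h(0)\big)$.*

*Proof.* The set $Z$ is open because $h$ is continuous. Let $C\subset Z$ be compact. Convolution with the fundamental solution gives a $C^1$ function $U$ with $\Delta U=2\alpha\chi_C$ in distributions. The mean value formula reads

$$\bar U(z,\tau)-U(z)=\frac{2\alpha}p\int_0^\tau s\,\frac{\operatorname{vol}(C\cap D(z,s))}{\operatorname{vol}D(z,s)}\,ds,\tag{7}$$

where $D(z,s)$ is the open ball with center $z$ and radius $s$. The right side is at most $\alpha\tau^2/p$.

Let $V$ be the harmonic function on $D(0,2)$ with boundary values $h-U$. Put $q=h-U-V$. We claim that $q\le0$.

Otherwise $q$ has a positive maximum, attained on a nonempty compact set $Q\subset D(0,2)$. For each $z\in C$ there is $\tau\le1$ with $\bar q(z,\tau)>q(z)$, so $Q\cap C=\emptyset$. Off $C$ the function $q$ is subharmonic. The strong maximum principle then shows that $Q$ is open, which is impossible.

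Since $V(0)=\bar h(0,2)-\bar U(0,2)$, the inequality $q(0)\le0$ gives

$$\bar U(0,2)-U(0)\le\bar h(0,2)-h(0).$$

Put $\beta(t)=\nu\{\omega:t\omega\in C\}$. By (7), the left side equals

$$2\alpha\int_0^1\beta(t)\,t^{p-1}\int_t^2s^{1-p}\,ds\,dt\ \ge\ \alpha\,\mathbb P(C)\int_1^2s^{1-p}\,ds\ \ge\ \frac\alpha p\,\mathbb P(C).$$

Here we first restricted the inner integral to $[t,2t]$, and then used $s^{-1}\ge2-s$. Taking the supremum over $C$ completes the proof. ∎

## 3. Main Results

The space $S$ is not compact, and we do not assume that $\Phi$ extends weak\* continuously to $[0,1]$-valued functions. The first lemma supplies the compactness that we need.

**Lemma 3.1.** *Let $K>0$ and let $\Phi$ be of class $K/2$. Suppose that some minimizing sequence $(A^k)$ satisfies*

$$\limsup_{k\to\infty}\mu\{g_{A^k}\le t\}\le t/K\qquad\text{for every }t>0.\tag{8}$$

*Then $\Phi$ is $K$-regular.*

*Proof.* Write $g_k=g_{A^k}$. By (8), $\mu\{g_k\le0\}\to0$. The $g_k$ have a common integrable bound, so $\int g_k^-\,d\mu\to0$.

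Suppose that $(A^k)$ is not Cauchy. Then there are pairs $k,l\to\infty$ along which the sets $E_{kl}=\{x:A^k(x)\ne A^l(x)\}$ have measure tending to some $e>0$. By (8), Fatou's lemma and the calculation in (5),

$$\liminf\int_{E_{kl}}g_k^+\,d\mu\ge\frac{Ke^2}2.$$

Now (3) gives

$$0=\lim\big(\Phi(A^l)-\Phi(A^k)\big)\ge\frac{Ke^2}2-\frac{Ke^2}4>0,$$

a contradiction. Hence $A^k$ converges to some $\Omega\in S$.

Where $A^k(x)=\Omega(x)$, we have $|g_k-g_\Omega|\le\frac K2\rho(A^k,\Omega)$ a.e. Thus $g_k\to g_\Omega$ in measure. For $0\le t<t'$ it follows that

$$\mu\{g_\Omega\le t\}\le\limsup_k\mu\{g_k\le t'\}\le t'/K.$$

Letting $t'$ decrease to $t$ proves (4). ∎

In the next two statements, $F_0:S\to\mathbb R$ is of class $L_0$, and $F:S\to\mathbb R^p$ is $\sigma$-nondegenerate and of class $L$. Put

$$\Phi_z=F_0+z\cdot F,\qquad h(z)=-\inf_S\Phi_z.$$

The function $h$ is finite and convex on $\mathbb R^p$. The mean width of the range of $F$ is

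$$W(F)=\int\Big(\sup_S\omega\cdot F-\inf_S\omega\cdot F\Big)\,d\nu(\omega).$$

**Lemma 3.2.** *Suppose that $K>0$, $K\ge2(L_0+2L)$ and $4\sqrt p\,K\mu(X)\le\sigma$. If $|z|<1$ and $\Phi_z$ is not $K$-regular, then there exists $\tau\in(0,1]$ such that*

$$\bar h(z,\tau)-h(z)>\frac{\sigma^2\tau^2}{16pK}.$$

*Proof.* For $|y|\le2$, the function $\Phi_y$ is of class $K/2$. By Lemma 3.1, after passing to a subsequence, there are $e\in(0,\mu(X)]$ and a minimizing sequence for $\Phi_z$ each of whose terms $A$ satisfies

$$\mu\{g_A\le Ke\}\ge e.$$

Here $g_A$ is the gap of $\Phi_z$. Put

$$\tau=\frac{5Ke}{2c_p\sigma}.$$

By (6), $0<\tau\le4\sqrt p\,K\mu(X)/\sigma\le1$.

Fix a term $A$ of the sequence. Choose $E\subset\{g_A\le Ke\}$ with $\mu(E)=e$. Let $j(x)\ne A(x)$ be the least index that attains the gap, and put $\xi(x)=f_A^{A(x)j(x)}(x)$. Then $|\xi|\ge\sigma$ a.e.

For a unit vector $\omega$, let

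$$E_\omega=\{x\in E:\omega\cdot\xi(x)<0\}.$$

Let $B_\omega$ be obtained from $A$ by moving each $x\in E_\omega$ to the part $j(x)$. Applying (3) to $\Phi_{z+\tau\omega}$, we obtain

$$
\begin{aligned}
-h(z+\tau\omega)&\le\Phi_{z+\tau\omega}(B_\omega)\\
&\le\Phi_z(A)+\tau\omega\cdot F(A)+Ke\,\mu(E_\omega)-\tau\int_E(\omega\cdot\xi)^-d\mu+\frac K4\mu(E_\omega)^2.
\end{aligned}
$$

Use $\mu(E_\omega)^2\le e\,\mu(E_\omega)$ and average over $\omega$. The means of $\omega\cdot F(A)$, of $\mu(E_\omega)$ and of $(\omega\cdot\xi)^-$ are $0$, $e/2$ and $c_p|\xi|/2$. Therefore

$$-\bar h(z,\tau)\le\Phi_z(A)+\frac58Ke^2-\frac12c_p\sigma\tau e=\Phi_z(A)-\frac58Ke^2.$$

The numbers $e$ and $\tau$ do not depend on the term $A$. Passing to the limit along the minimizing sequence gives

$$\bar h(z,\tau)-h(z)\ge\frac58Ke^2=\frac{c_p^2\sigma^2\tau^2}{10K}\ge\frac{\sigma^2\tau^2}{5\pi pK}.$$

Since $5\pi<16$, the lemma follows. ∎

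We can now prove the main theorem.

**Theorem 3.3.** *Let $F_0:S\to\mathbb R$ be of class $L_0$, and let $F:S\to\mathbb R^p$ be $\sigma$-nondegenerate and of class $L$. Let $K>0$ satisfy $K\ge2(L_0+2L)$. Then there is an open subset $Z$ of the unit ball with*

$$\mathbb P(Z)\le\frac{16\,p\,K\,W(F)}{\sigma^2}\tag{9}$$

*such that $F_0+z\cdot F$ is $K$-regular whenever $|z|<1$ and $z\notin Z$.*

*For each such $z$, the function $F_0+z\cdot F$ has exactly one stationary point. This point is its unique global minimizer, and conclusions* (a)–(c) *of Lemma 2.6 hold.*

*Proof.* Suppose first that $4\sqrt p\,K\mu(X)\le\sigma$. Let $Z$ be the set of Lemma 2.7 with $\alpha=\sigma^2/(16K)$. By Lemma 3.2, it contains every $z$ in the open unit ball for which $\Phi_z$ is not $K$-regular. Moreover,

$$h(2\omega)\le h(0)+2\sup_S(-\omega\cdot F).$$

By the symmetry of $\nu$, this gives $\bar h(0,2)-h(0)\le W(F)$. Lemma 2.7 now yields (9).

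Suppose next that $e=\sigma/(4\sqrt p\,K)<\mu(X)$. We show that the right side of (9) exceeds $1$, so that $Z$ may be taken to be the whole ball. Fix $A\in S$, a set $E$ of measure $e$, and a measurable choice $j(x)\ne A(x)$. Put $\xi(x)=f_A^{A(x)j(x)}(x)$. Compare the two partitions obtained by moving to $j(x)$ the points of $E\cap\{\omega\cdot\xi>0\}$ and of $E\cap\{\omega\cdot\xi<0\}$, respectively. By (3),

$$\sup_S\omega\cdot F-\inf_S\omega\cdot F\ge\int_E|\omega\cdot\xi|\,d\mu-\frac{Le^2}2.$$

Since $L\le K/4$, averaging gives

$$W(F)\ge c_p\sigma e-\frac{Ke^2}8\ge\frac{\sigma^2}{pK}\Big(\frac14\sqrt{\frac2\pi}-\frac1{128}\Big)>\frac{\sigma^2}{16pK}.$$

The final assertions follow from Lemma 2.6. ∎

No nondegeneracy is required of $F_0$. Any criteria whose weights are to stay fixed may therefore be included in it.

**Corollary 3.4.** *Let $F:S\to\mathbb R^p$ be $\sigma$-nondegenerate and of class $L>0$. The unit vectors $\lambda$ for which $\lambda\cdot F$ is not $4L$-regular form a set of outer $\nu$-measure at most $64pLW(F)/\sigma^2$. For a differentiable function on $\Gamma^n$ satisfying* (1), *this outer measure is at most* (2). *For every other unit vector $\lambda$, the conclusions of Lemma 2.6 hold for $\lambda\cdot F$ with $K=4L$.*

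*Proof.* Apply Theorem 3.3 with $F_0=0$ and $K=4L$. If $t\lambda\cdot F$ is $K$-regular for some $t\in(0,1)$, then so is $\lambda\cdot F$. Hence the exceptional unit vectors lie in $\{\omega:t\omega\in Z\}$ for every $t\in(0,1)$. Their outer measure is therefore at most $\mathbb P(Z)$.

Under (1), put $a=n\mu(X)$ and $\eta=\sqrt p\,LMa/\sigma^2$. Applying (3) at the tuple of empty sets, and then (6), gives

$$W(F)\le Ma/\sqrt p+La^2.$$

Since $\sigma\le M$, the first bound is at most $64(\eta+\eta^2)$. This is at most $65\eta$ if $\eta\le1/64$. If $\eta>1/64$, then $65\eta>1$ and there is nothing to prove. ∎

We next return to (P). A minimizer of $u\cdot F$ over the feasible set, with $u\in\operatorname{int}\mathbb R^p_+$, is properly efficient in the sense of Geoffrion [8]. It is also a proper $\mathbb R^p_+$-solution in the sense of [9], because the half-space $u\cdot y\ge0$ meets $\mathbb R^p_-$ only at the origin. Below, *proper* means both.

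**Theorem 3.5.** *In problem* (P), *let $S$ be $\Gamma^n$ or the family of partitions. Put $N=p+m+r$, and suppose that $T=(F,G,H):S\to\mathbb R^N$ is $\sigma$-nondegenerate and of class $L>0$. Let $\lambda^0\in\mathbb R^N$ have its first $p+m$ coordinates at least $1$. For all $z$ in the open unit ball of $\mathbb R^N$ outside a set of $\mathbb P$-measure at most*

$$32\,NL\,(|\lambda^0|+2)\,W(T)/\sigma^2,$$

*the multiplier $(u,v,w)=\lambda^0+z$ has the following properties.*

(i) *The Lagrangian $u\cdot F+v\cdot G+w\cdot H$ has exactly one stationary point $\Omega$.*

(ii) *This point is a proper solution of the problem with constraints $G\leqq G(\Omega)$ and $H=H(\Omega)$.*

(iii) *If $\Omega$ is feasible for* (P) *and $v\cdot G(\Omega)=0$, then $\Omega$ is a proper solution of* (P), *and*

$$u\cdot F(A)\ge u\cdot F(\Omega)+L\rho(A,\Omega)^2$$

*for every feasible $A$. When $G$ and $H$ are absent, this holds without further conditions.*

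*Proof.* Apply Theorem 3.3 to $T$, with $F_0=\lambda^0\cdot T$ and $K=2L(|\lambda^0|+2)\ge4L$. This gives (i). The vectors $u$ and $v$ have positive coordinates, and Lemma 2.6(a) gives

$$u\cdot\big(F(A)-F(\Omega)\big)\ge v\cdot\big(G(\Omega)-G(A)\big)+w\cdot\big(H(\Omega)-H(A)\big)+L\rho(A,\Omega)^2.$$

In both (ii) and (iii), the first two terms on the right are nonnegative for feasible $A$. ∎

**Remark 3.6.** These estimates measure weights and multipliers. They do not assert that the multiplier belonging to a prescribed right-hand side is nonexceptional. Nor do they bound the surface area of the unattained part of the Pareto frontier, since one weight can support a large flat piece.

Exceptional weights are also the only obstruction to Liapunov's theorem. The next result is an analogue for set functions of Polyak's convexity principle [12]. As in that principle, convexity comes from the global optimality of stationary points.

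**Theorem 3.7.** *Let $K>0$ and let $F:S\to\mathbb R^p$ be of class $K/2$. If $\omega\cdot F$ is $K$-regular for every unit vector $\omega$, then $F(S)$ is compact and convex.*

*Proof.* The range is bounded. Suppose that $y$ belongs to its closed convex hull but not to the range, and put $\psi(A)=|F(A)-y|>0$. The function $\psi$ is continuous and bounded below on a complete metric space. By Ekeland's principle [7], there are $A^k\in S$ such that

$$\psi(B)\ge\psi(A^k)-\rho(A^k,B)/k\qquad\text{for all }B\in S.\tag{10}$$

With $\omega_k=(F(A^k)-y)/\psi(A^k)$, we have

$$\psi(B)\le\psi(A^k)+\omega_k\cdot\big(F(B)-F(A^k)\big)+\frac{|F(B)-F(A^k)|^2}{2\psi(A^k)}.$$

It follows that $A^k$ is $(1/k)$-stationary for $\omega_k\cdot F$. Otherwise there would be $\delta>0$ and a set of positive measure on which the derivatives of $F$ at $A^k$ are bounded and the gap is at most $-1/k-\delta$. Moving a subset of small measure $e$ would lower $\psi$ by at least $(1/k+\delta)e-O(e^2)$, contrary to (10).

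Let $\Omega^k$ minimize $\omega_k\cdot F$. By Lemma 2.6(b), $\rho(A^k,\Omega^k)\to0$. Since $\omega_k\cdot y\ge\omega_k\cdot F(\Omega^k)$, uniform continuity gives

$$\psi(A^k)\le\omega_k\cdot\big(F(A^k)-F(\Omega^k)\big)\to0.$$

Thus $F(A^k)$ and $F(\Omega^k)$ both tend to $y$. Along a subsequence $\omega_k\to\omega$, and then $\omega\cdot y\le\omega\cdot F(B)$ for every $B$. Hence $(A^k)$ is a minimizing sequence for $\omega\cdot F$. By Lemma 2.6(a) it converges to some $\Omega$, and $F(\Omega)=y$. This is a contradiction. ∎

For a single volume multiplier, a direct argument gives better constants on the whole real line. It combines contact with parabolas and the lattice inequality of parametric submodular minimization [14].

**Theorem 3.8.** *Let $\Phi:\Gamma\to\mathbb R$ be of class $L$.*

(a) *The set of $s\in\mathbb R$ for which $\Phi-s\mu$ has no minimizer has outer Lebesgue measure at most $L\mu(X)$.*

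(b) *For all $s$ outside a set of outer measure at most $3L\mu(X)$, the function $\Phi-s\mu$ has exactly one stationary set, and this set is the global minimizer.*

(c) *The factor $1$ in* (a) *cannot be lowered, even for convex set functions.*

*Proof.* Fix $K>L$. Let $C$ be the closure of $\{(\mu(A),\Phi(A)):A\in\Gamma\}$, a compact subset of $\mathbb R^2$. Put

$$q(t)=\max_{(a,y)\in C}\Big(ta+\frac K2a^2-y\Big).$$

This function is convex. Its one-sided derivatives $q'_-(t)$ and $q'_+(t)$ are the least and greatest maximizing values of $a$.

If $a$ is either of these values and $s=t+Ka$, completing the square shows that $\Psi=\Phi-s\mu-\inf(\Phi-s\mu)$ satisfies

$$\Psi(A)\ge\frac K2\big(\mu(A)-a\big)^2\qquad\text{for all }A\in\Gamma.\tag{11}$$

Every real $s$ lies in some interval $[t+Kq'_-(t),\,t+Kq'_+(t)]$; take $t$ to minimize $Kq(t)+(t-s)^2/2$. The nondegenerate intervals are countable in number. Their total length is at most $K\mu(X)$, because $q'$ is monotone with values in $[0,\mu(X)]$. Hence (11) holds, with some $a$, for all $s$ outside a set of measure at most $K\mu(X)$. Fix such an $s$.

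For all $A,B\in\Gamma$,

$$\Psi(A\cup B)+\Psi(A\cap B)\le\Psi(A)+\Psi(B)+L\,\mu(A\setminus B)\,\mu(B\setminus A).\tag{12}$$

To see this, divide $B\setminus A$ into pieces of equal measure $\delta$, and add them successively to both $A$ and $A\cap B$. By (3), the two increments at each step differ by at most $L\mu(A\setminus B)\delta+L\delta^2$. Sum over the steps and let $\delta\to0$.

Let $(A^k)$ be a minimizing sequence. By (11), $\mu(A^k)\to a$. If the sequence were not Cauchy, then $\mu(A^k\setminus A^l)$ and $\mu(A^l\setminus A^k)$ would tend to the same $e>0$ along some pairs $k,l\to\infty$. Then (11) and (12) would give $Ke^2\le Le^2$, which is false. So the sequence converges to a minimizer $\Omega$, and $\mu(\Omega)=a$. Letting $K$ decrease to $L$ proves (a).

Now let $K>3L$, and let $B$ be stationary. Put $e_+=\mu(B\setminus\Omega)$ and $e_-=\mu(\Omega\setminus B)$. Stationarity and (3) give

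$$\Psi(\Omega\cap B)\ge\Psi(B)-\frac L2e_+^2,\qquad\Psi(\Omega\cup B)\ge\Psi(B)-\frac L2e_-^2.$$

Substitute each of these in (12) with $A=\Omega$, add the results, and use (11). We obtain

$$\frac K2(e_+^2+e_-^2)\le\Psi(\Omega\cup B)+\Psi(\Omega\cap B)\le\frac L2(e_+^2+e_-^2)+2Le_+e_-\le\frac{3L}2(e_+^2+e_-^2).$$

Hence $B=\Omega$. Letting $K$ decrease to $3L$ proves (b).

For (c), take Lebesgue measure on $[0,1]$ and put

$$\Phi(A)=\frac12\mu(A)^2+\varepsilon\int_0^1\big(\mu(A\cap[0,x])-x\mu(A)\big)^2dx,\qquad\varepsilon>0.$$

This function is of class $1+2\varepsilon$. It is the restriction of a weak\* continuous convex function on the $[0,1]$-valued functions, so it is convex in the sense of [9, 11].

For $0<s<1$, the infimum of $\Phi-s\mu$ is $-s^2/2$. It is approached by the sets on which the fractional part of $kx$ is less than $s$, as $k\to\infty$. A minimizer would satisfy $\mu(A\cap[0,x])=sx$ for all $x$, and hence $\chi_A=s$ a.e. Thus no minimizer exists on an interval of length $1$. Let $\varepsilon\to0$. ∎

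It remains to show that Corollary 3.4 is sharp. From now on, $X=[0,1]$ with Lebesgue measure. Let $r_k$ be the Rademacher functions, and let $(b_k)$ be a dense sequence in the open unit ball of $\mathbb R^p$. Define

$$a_k(A)=\int_Ar_k\,d\mu,\qquad R(A)=-\frac12\sum_k\Big[\big(a_k(A)-\tfrac14\big)^+\Big]^2b_k.$$

**Lemma 3.9.** *The function $R$ is of class $1$. Its derivative has length at most $1/4$ and vanishes at $\emptyset$ and at $X$. If $|\lambda|=1$ and $|\theta|<1/16$, then $\theta\mu+\lambda\cdot R$ has no minimizer.*

*Proof.* We have $a_k\le1/2$ and, for $j\ne k$,

$$a_j(A)+a_k(A)\le\int(r_j+r_k)^+d\mu=\frac12.\tag{13}$$

So at most one index is *active* at $A$, in the sense that $a_k(A)>1/4$. Since $a_k(A)\to0$, only finitely many indices can be active near a given $A$. Hence $R$ is differentiable, with derivative

$$R'_A=-\sum_k\big(a_k(A)-\tfrac14\big)^+r_kb_k.$$

This gives the stated bound and the vanishing at $\emptyset$ and $X$.

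If different indices $j$ and $k$ are active at $A$ and $B$, then (13) gives

$$|R'_A-R'_B|\le a_j(A)+a_k(B)-\tfrac12\le a_k(B)-a_k(A)\le\rho(A,B).$$

In all other cases at most one index is involved, and the same bound is immediate.

The sets $\{r_k=1\}$ show that

$$\inf(\theta\mu+\lambda\cdot R)\le\frac\theta2-\frac1{32}<\min(0,\theta).$$

A minimizer $A$ would therefore have an active index $k$. Choose $j$ with $\lambda\cdot b_j>\lambda\cdot b_k$. Exchanging the $j$th and $k$th binary digits preserves measure and interchanges $r_j$ and $r_k$. It carries $A$ to a set with a strictly smaller value, a contradiction. ∎

**Theorem 3.10.** *Let $p\ge2$.*

(a) *There is an absolute constant $c>0$ with the following property. For every $0<L\le1$, there is a differentiable $F:\Gamma\to\mathbb R^p$ satisfying* (1) *with $\sigma=3/4$ and $M=5/4$ such that, on a set of unit weights of $\nu$-measure at least $c\min(1,\sqrt p\,L)$, the function $\lambda\cdot F$ has a stationary set but no minimizer.*

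(b) *Let $\kappa:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\kappa(t)/t\to\infty$ as $t\to0$. There are a vector measure $F^0$ with density of length $1$ and a differentiable $Q:\Gamma\to\mathbb R^p$ satisfying*

$$|Q'_A|\le\tfrac14,\qquad|Q'_A-Q'_B|\le\kappa(\rho(A,B))\quad(A\ne B),$$

*such that, for every $\varepsilon>0$ and every $\lambda\ne0$, the function $\lambda\cdot(F^0+\varepsilon Q)$ has a stationary set but no minimizer.*

*Proof.* (a) Take

$$F(A)=(\mu(A),0,\dots,0)+LR(A).$$

For every $\lambda$, either $\emptyset$ or $X$ is stationary. By Lemma 3.9, there is no minimizer when $|\lambda|=1$ and $|\lambda_1|<L/16$. Under $\nu$, the density of $\lambda_1$ is proportional to $(1-t^2)^{(p-3)/2}$. It is at least an absolute constant times $\sqrt p$ for $|t|\le1/(2\sqrt p)$. This proves (a).

(b) For $l\ge1$, choose $t_l>0$ such that $\kappa(t)\ge l2^lt$ for $0<t\le t_l$. Then choose an integer $N_l\ge l^2$ with $l/N_l\le\kappa(t_l)$. The function

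$$\kappa_0(t)=\sup_l\min\big(l/N_l,\;l2^lt\big)$$

satisfies $\kappa_0\le\kappa$, and $\kappa_0(t)\to0$ as $t\to0$.

Divide $[0,1]$ into intervals $X_l$ of length $2^{-l}$. Divide $X_l$ into $N_l$ cells of length $\delta_l=2^{-l}/N_l$. On the $i$th cell of $X_l$, let the density of $F^0$ be

$$\xi=\big(\cos(\pi i/N_l),\,\sin(\pi i/N_l),\,0,\dots,0\big).$$

For a cell $I$, let $A_I\subset[0,1]$ be the affinely rescaled copy of $A\cap I$. Define

$$Q(A)=\sum_l\sum_{I\subset X_l}\frac{l\,\delta_l}{N_l}R(A_I).$$

The term belonging to $I\subset X_l$ has its derivative supported on $I$, with length at most $l/(4N_l)\le1/4$. Put $\rho_I=\mu((A\Delta B)\cap I)$. Between $A$ and $B$, this derivative changes by at most

$$\frac{l\,\rho_I}{N_l\delta_l}\le\kappa_0(\rho(A,B)).$$

By (3), the Taylor remainder of this term is at most $\rho_I\,\kappa_0(\rho(A,B))$. Summing over the cells shows that $Q$ is differentiable and satisfies the required bounds.

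Let $|\lambda|=1$ and $\varepsilon>0$. The derivative of $Q$ vanishes at every union of cells. So the union of the cells on which $\lambda\cdot\xi<0$ is stationary.

Each $X_l$ contains a cell $I$ on which $|\lambda\cdot\xi|\le\pi/(2N_l)$. The contribution of this cell to $\lambda\cdot(F^0+\varepsilon Q)$ is

$$\frac{\varepsilon l\delta_l}{N_l}\big(\theta\mu(A_I)+\lambda\cdot R(A_I)\big),\qquad\text{where }|\theta|\le\frac\pi{2\varepsilon l}.$$

For large $l$, this contribution has no minimizer, by Lemma 3.9. The other terms do not depend on $A\cap I$, so the whole function has no minimizer. ∎

In particular, the Lipschitz condition in (1) cannot be replaced by a Hölder condition of any exponent less than one, however small its constant.
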